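\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\vec[1]{\boldsymbol{#1}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{On the Consistency of Multilevel Wasserstein Means:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the consistency theorems of Huynh et al.\ for multilevel Wasserstein means. The original proof takes its convergence rate from the multiscale theory of empirical Wasserstein distances. Ours obtains the rate by integrating along line segments in a cube and expanding an even power of a sum. One calculation covers all dimensions. It reaches dimension four, where the original argument loses a logarithm, and it improves $n^{-1/d}$ to $n^{-1/4}$ in higher dimensions. Two details of the original statements must be corrected, as an example shows: the rate depends on the smallest group size, and population minimizers must be taken in the closure of the parameter space. No hypothesis is added.
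\end{abstract}

\section{Introduction} \label{sec:intro}

Many datasets come in groups, such as the words of a document or the regions of an image. One then looks for clusters at two levels: local clusters among the observations of a group, and global clusters among the groups themselves. Bayesian nonparametric models for grouped data include the hierarchical and nested Dirichlet processes \citep{Teh,Rodriguez}. An optimization approach, called multilevel Wasserstein means (MWM), was introduced by \citet{Ho} and developed by \citet{Huynh}. It builds on the view of K-means as approximation in Wasserstein distance by a measure with few atoms \citep{Pollard82}.

The subject of this paper is the main statistical guarantee for MWM, Theorems 6.1 and 6.2 of \citet{Huynh}.\footnote{Statements and numbering refer to the arXiv version.} It makes three claims: the optimal value converges almost surely, it does so at an explicit rate, and the estimated local and global clusters converge. The rate is the deepest of the three. The original proof bounds the error by the distance $W_2(P_n,P)$ between an empirical measure and its law, and then invokes Theorem 1 of \citet{FG}. That theorem rests on the multiscale coupling of \citet{DSS} and on a sum over dyadic scales, treated separately for $d<4$, $d=4$ and $d>4$. For $d=4$ it bounds $\E W_2^2(P_n,P)$ by a multiple of $n^{-1/2}\log(1+n)$, which does not give the rate claimed for MWM.

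There is no need to estimate $W_2(P_n,P)$, because the MWM objective compares the data only to measures with a bounded number of atoms. Such transport costs have a finite-dimensional dual. \citet{dBGL} used this to obtain $n^{-1/2}$ rates against a fixed discrete measure, and \citet[Theorem 4.1]{PPC} obtained a bound that is uniform over measures with at most $k$ atoms. The latter is the closest earlier work. It contains our Lemma~\ref{lem:uniform}, with better dependence on $k$ and $d$, and so it also implies the rate for MWM. Its proof uses covering numbers and the entropy bound for empirical processes, which in turn requires symmetrization and chaining. For K-means, bounds of this type also follow from symmetrization and a comparison or contraction inequality \citep{BDL,Maurer}.

Our observation is that calculus can replace all of these tools. After a minimum is smoothed, the error is controlled by a smooth random function on a cube. The maximum of such a function is bounded by integrals of the function and of its first derivatives. At each point, these are plain averages of bounded independent variables. The bound on the maximum is Morrey's case of the Sobolev embedding, and we prove the form we need in a few lines. Using this embedding to control random suprema is an established device in parametric inference; see \citet[Remark 2.2]{Yoshida}.

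In sum, this paper offers \textit{(i)} a complete proof of the rate that needs no multiscale coupling, covering numbers, chaining, symmetrization or concentration inequality, and no case distinction on the dimension; \textit{(ii)} direct proofs of the two almost sure statements, which keep the triangle inequality and compactness steps of \citet{Huynh} and whose only probabilistic input is the scalar strong law of large numbers; and \textit{(iii)} an example showing that two of the original statements are false as printed, together with the corrections they need.

Section~\ref{sec:background} fixes notation and lists the standard facts that we use. Section~\ref{sec:mwm} recalls the MWM problem and gives the example. Section~\ref{sec:consistency} states the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background} \label{sec:background}

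Let $\Theta\subseteq\R^d$ be a Borel set. For a metric space $(S,\rho)$, let $\Pcal_2(S)$ be the set of Borel probability measures on $S$ with finite second moment. Its subsets $\Ocal_k(S)$ and $\Ecal_k(S)$ consist of the measures supported on at most $k$ points and on exactly $k$ points. We write $\Delta_k$ for the probability simplex in $\R^k$, and $T\#P$ for the image of $P$ under a map $T$.

\paragraph{Wasserstein distances:}
For $G,G'\in\Pcal_2(S)$, the quantity $W_2^2(G,G')$ is the infimum of $\int\rho^2\dd\pi$ over all couplings $\pi$ of $G$ and $G'$. We use it both for $S=\Theta$ and for $S=(\Pcal_2(\Theta),W_2)$. We take two textbook facts for granted: if $S$ is Polish then $W_2$ is a metric on $\Pcal_2(S)$, and if $S$ is compact then so is $\Pcal_2(S)$ \citep[Chapter 6]{Villani}.

\paragraph{Semi-discrete duality:}
Suppose that $\Theta$ has diameter at most $1$. For $G=\sum_{i=1}^k p_i\delta_{\theta_i}\in\Ecal_k(\Theta)$ and $Q\in\Pcal_2(\Theta)$, Kantorovich duality reads
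\begin{equation}
W_2^2(G,Q)=\sup_{v\in[0,1]^k}\biggl\{\int\min_{i}\bigl(\|x-\theta_i\|^2+v_i\bigr)\dd Q(x)-\sum_{i=1}^k p_iv_i\biggr\}. \label{eq:dual}
\end{equation}
This formula is classical. Appendix~\ref{app:dual} contains a short proof.

\paragraph{Soft minimum:}
For $\tau>0$ and $a\in\R^k$, let $s_\tau(a)=-\tau\log\bigl(\frac1k\sum_i e^{-a_i/\tau}\bigr)$. This function is smooth, and directly from its definition
\begin{equation}
0\le s_\tau(a)-\min_i a_i\le\tau\log k,\qquad s_\tau(a)\le\max_i a_i,\qquad \nabla s_\tau(a)\in\Delta_k. \label{eq:soft}
\end{equation}

\section{Clustering with multilevel Wasserstein means} \label{sec:mwm}

\subsection{MWM problem formulation}

Fix positive integers $m,M,k_1,\ldots,k_m$ and a number $\lambda>0$. For each group $j\le m$, let $X_{j,1},X_{j,2},\ldots$ be i.i.d.\ with law $P^j\in\Pcal_2(\Theta)$, and let $P^j_{n_j}$ be the empirical measure of the first $n_j$ of them. Different groups need not be independent. Put $\vec n=(n_1,\ldots,n_m)$, $n_\wedge=\min_j n_j$ and $n_\vee=\max_j n_j$. The notation $\vec n\to\infty$ means $n_\wedge\to\infty$.

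The local clusters $\vec G=(G_1,\ldots,G_m)$ and the global clusters $\Hcal$ range over
\[
\Xcal=\Ocal_{k_1}(\Theta)\times\cdots\times\Ocal_{k_m}(\Theta)\times\Ecal_M(\Pcal_2(\Theta)),
\]
which we take to be nonempty. The MWM objective is
\[
f_{\vec n}(\vec G,\Hcal)=\sum_{j=1}^m W_2^2(G_j,P^j_{n_j})+\lambda W_2^2\Bigl(\Hcal,\frac1m\sum_{j=1}^m\delta_{G_j}\Bigr).
\]
Its population version $f$ has $P^j$ in place of $P^j_{n_j}$. Let $L_{\vec n}=\inf_\Xcal f_{\vec n}$ and $L_0=\inf_\Xcal f$, and let $\Fcal$ be the set of minimizers of $f$ on $\Xcal$. The discrepancy between $(\vec G,\Hcal)$ and a set $\mathcal A$ of parameters is
\[
d(\vec G,\Hcal,\mathcal A)=\inf_{(\vec G^0,\Hcal^0)\in\mathcal A}\biggl\{\sum_{j=1}^m W_2^2(G_j,G_j^0)+W_2^2(\Hcal,\Hcal^0)\biggr\}.
\]

\subsection{Behavior of MWM in a special case} \label{sec:examples}

For bounded $\Theta$, \citet{Huynh} state that minimizers of $f_{\vec n}$ approach $\Fcal$, and that $|L_{\vec n}^{1/2}-L_0^{1/2}|=O_P\bigl(m\,n_\vee^{-1/\max(d,4)}\bigr)$. Neither statement holds literally. The examples below explain our formulation of the theorems and play no part in the proofs.

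\paragraph{Example 1.}
Let $\Theta=\{-1,1\}\times[-1,1]$, $m=M=2$ and $k_1=k_2=1$, and put $b=(1,0)$. Let $P^1$ be uniform on $\Theta$ and let $P^2=\delta_b$. Then $W_2^2(\delta_{(s,u)},P^1)=7/3+u^2$. Hence $f\ge7/3$, with equality exactly when $G_1=\delta_{\pm b}$, $G_2=\delta_b$ and $\Hcal=\frac12(\delta_{G_1}+\delta_{G_2})$. Since $\Hcal$ must have two atoms, $\Fcal$ is a single point, at which $G_1=\delta_{-b}$.

Write $X_{1,i}=(S_i,U_i)$, with sample mean $(\bar S,\bar U)$. The first term of $f_{\vec n}$ is minimized at $G_1=\delta_{(s,\bar U)}$, where $s$ is the sign of $\bar S$ (either sign if $\bar S=0$). Almost surely $\bar U\ne0$, so $G_1\ne\delta_b$ and the other two terms can be made zero within $\Xcal$. Thus minimizers of $f_{\vec n}$ exist, and all have this form. For odd $n_1$ we have $s=1$ with probability $1/2$, and then the minimizer has discrepancy at least $4$ from $\Fcal$.

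The cause is that $\Xcal$ is not closed: two global atoms can merge in the limit. The same failure can come from $\Theta$ not being closed. To see this, keep only the first group, take $M=1$, and delete $b$ from $\Theta$.

\paragraph{Example 2.}
With the two groups of Example 1, $L_{\vec n}=2-2|\bar S|+n_1^{-1}\sum_i(U_i-\bar U)^2$. This does not depend on $n_2$, and for $n_1\ge2$ it almost surely differs from $L_0$. For each such $n_1$ we can therefore choose $n_2\ge n_1$ so large that $n_2^{1/4}|L_{\vec n}^{1/2}-L_0^{1/2}|>n_1$ with probability at least $1/2$. So the rate fails with $n_\vee$, and must be stated with $n_\wedge$.

\section{Consistency results} \label{sec:consistency}

We begin with the optimal value.

\begin{thm} \label{thm:value}
Let $P^j\in\Pcal_2(\Theta)$ for $1\le j\le m$.

\noindent (i) Almost surely, $L_{\vec n}\to L_0$ as $\vec n\to\infty$.

\noindent (ii) If $\Theta$ has diameter at most $D<\infty$, then for every $\vec n$
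\[
\E\bigl|L_{\vec n}^{1/2}-L_0^{1/2}\bigr|^2\le\E|L_{\vec n}-L_0|\le 9(d+1)^2D^2\sum_{j=1}^m\frac{k_j^2}{\sqrt{n_j}}.
\]
In particular, $|L_{\vec n}^{1/2}-L_0^{1/2}|=O_P\bigl(\sqrt m\,n_\wedge^{-1/4}\bigr)$ in every dimension.
\end{thm}

The proof is given in Appendix~\ref{app:proofs}. Part (ii) implies both rates of \citet[Theorem 6.1]{Huynh} in their corrected form, namely $O_P(m\,n_\wedge^{-1/4})$ for $d\le4$ and $O_P(m\,n_\wedge^{-1/d})$ for $d\ge5$.

We turn to the clusters themselves. Let $\overline\Theta$ be the closure of $\Theta$, and let $\overline\Xcal$ be the closure of $\Xcal$ in $\Pcal_2(\overline\Theta)^m\times\Pcal_2(\Pcal_2(\overline\Theta))$. The formula for $f$ makes sense on $\overline\Xcal$, and we write $\Fcal^*$ for its set of minimizers there.

\begin{thm} \label{thm:clusters}
Let $\Theta$ be bounded, and for each $\vec n$ let $(\widehat{\vec G}^{\vec n},\widehat\Hcal^{\vec n})$ minimize $f_{\vec n}$ on $\Xcal$. Then $\Fcal^*$ is nonempty, $\Fcal^*\cap\Xcal=\Fcal$, and almost surely $d(\widehat{\vec G}^{\vec n},\widehat\Hcal^{\vec n},\Fcal^*)\to0$ as $\vec n\to\infty$.
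\end{thm}

This proof is also given in Appendix~\ref{app:proofs}.

\paragraph{Remark:}
(i) The proof of \citet[Theorem 6.2]{Huynh} treats $\Xcal$ as compact. Whenever it is, $\Fcal^*=\Fcal$ and Theorem~\ref{thm:clusters} is their statement. Example 1 shows that $\Fcal^*$ cannot be replaced by $\Fcal$ in general.
(ii) For compact $S$, the set $\Ocal_k(S)$ is compact, being a continuous image of $\Delta_k\times S^k$. So if $\Theta$ is compact, every point of $\overline\Xcal\setminus\Xcal$ has fewer than $M$ global atoms. We then have $\Fcal^*=\Fcal$ as well, unless fewer than $M$ global clusters already achieve the value $L_0$.
(iii) The proofs apply unchanged when $\Xcal$ is replaced by any fixed nonempty subset of it. This covers the variant of MWM in which the local measures share their atoms.

\section{Conclusion} \label{sec:conclusion}

The consistency theory of MWM, including its rate, follows from the strong law of large numbers, compactness and calculus on a cube. The price of the elementary argument lies in the constant. Ours is quadratic in $k_j(d+1)$, whereas chaining gives the square root of this quantity \citep{PPC}, and the dimension-dependent bound obtained from \citet{FG} does not involve $k_j$. This makes no difference to the theorems considered here, in which the numbers of clusters are fixed. It would matter if they were allowed to grow with the sample size.

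\appendix

\section{Semi-discrete duality} \label{app:dual}

For completeness, we verify \eqref{eq:dual} using the smoothing familiar from entropic transport \citep{Cuturi,Genevay}. Put $a_i(x)=\|x-\theta_i\|^2+v_i$. For $v\in\R^k$, let $\Phi(v)$ be the expression in braces in \eqref{eq:dual}, and let $\Phi_\tau(v)$ be the same expression with $s_\tau$ in place of the minimum. Integrating the inequality $\min_l a_l(x)-v_i\le\|x-\theta_i\|^2$ against any coupling of $Q$ and $G$ gives $\Phi(v)\le W_2^2(G,Q)$.

Conversely, $\Phi_\tau$ is unchanged when a constant is added to all the $v_i$. On $\{\min_i v_i=0\}$ it is at most $1+\tau\log k-\sum_i p_iv_i$, and every $p_i$ is positive. So $\Phi_\tau$ has a global maximizer $v$ with $\min_i v_i=0$. Its gradient vanishes there, which says that $w(x)=\nabla s_\tau(a(x))$ satisfies $\int w_i\dd Q=p_i$. Sending $x$ to $\theta_i$ with probability $w_i(x)$ therefore couples $Q$ and $G$. Since $a_i=s_\tau(a)-\tau\log(kw_i)$ and $\sum_i w_i\log(kw_i)\ge0$, we get
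\[
W_2^2(G,Q)\le\int\sum_i w_ia_i\dd Q-\sum_i p_iv_i\le\Phi_\tau(v)\le\Phi(v)+\tau\log k.
\]
An index with $v_i=0$ has $a_i\le1$ on $\Theta$. Replacing every $v_i$ by $\min(v_i,1)$ thus leaves $\min_i a_i$ unchanged and does not decrease $\Phi$. Letting $\tau\to0$ proves \eqref{eq:dual}. \qed

\section{Proofs of theorems} \label{app:proofs}

The rate comes from the following estimate for a single group. The random suprema and infima below are taken over continuous functions of the sample, so they are measurable.

\begin{lem} \label{lem:uniform}
Let $\Theta$ have diameter at most $D<\infty$, let $P_n$ be the empirical measure of $n$ i.i.d.\ samples from $P\in\Pcal_2(\Theta)$, and put $N=k(d+1)$. Then
\[
\E\sup_{G\in\Ocal_k(\Theta)}\bigl|W_2^2(G,P_n)-W_2^2(G,P)\bigr|\le\frac{9N^2D^2}{\sqrt n}.
\]
\end{lem}

\begin{proof}
After scaling and translating, we may assume that $D=1$ and $\Theta\subseteq[0,1]^d$. For $t=(\theta_i,v_i)_{i\le k}$ in the cube $K=[0,1]^N$, put
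\[
a_i(t,x)=\|x-\theta_i\|^2+v_i,\qquad Z(t)=\int s_\tau(a(t,x))\dd(P_n-P)(x).
\]
The term $\sum_i p_iv_i$ in \eqref{eq:dual} does not depend on $Q$. Also, a minimum over fewer than $k$ pairs $(\theta_i,v_i)$ is a minimum over $k$ pairs with repetitions. Hence \eqref{eq:dual} and \eqref{eq:soft} give
\begin{equation}
\sup_{G\in\Ocal_k(\Theta)}\bigl|W_2^2(G,P_n)-W_2^2(G,P)\bigr|\le\sup_K|Z|+\tau\log k. \label{eq:reduce}
\end{equation}

\textbf{Step 1: from the supremum to integrals.} The function $Z$ is smooth. Integrating its derivative along the segment between $t,u\in K$ gives
\[
|Z(t)|\le|Z(u)|+\sum_{l=1}^N\int_0^1\bigl|\partial_lZ\bigl((1-r)t+ru\bigr)\bigr|\dd r.
\]
We average this over $u\in K$. For $0<r\le1$, the map $u\mapsto(1-r)t+ru$ sends $K$ into $K$ with Jacobian $r^N$. Writing $\|\cdot\|_{2N}$ for the norm of $L^{2N}(K)$, H\"older's inequality and a change of variables give, for continuous $h$,
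\[
\int_K\bigl|h\bigl((1-r)t+ru\bigr)\bigr|\dd u\le\Bigl(r^{-N}\int_K h^{2N}\Bigr)^{1/(2N)}=r^{-1/2}\|h\|_{2N}.
\]
Since $\int_0^1r^{-1/2}\dd r=2$, we obtain
\begin{equation}
\sup_K|Z|\le\|Z\|_{2N}+2\sum_{l=1}^N\|\partial_lZ\|_{2N}. \label{eq:morrey}
\end{equation}

\textbf{Step 2: the integrals.} By \eqref{eq:soft}, $s_\tau(a(t,x))$ lies in $[0,d+1]$, and its partial derivatives in $t$ lie in $[-2,2]$, whatever the value of $\tau$. Let $h$ be $Z$ or one of the $\partial_lZ$. For fixed $t$ we then have $h(t)=\frac1n\sum_{i=1}^n\xi_i$, where the $\xi_i$ are independent, centered and bounded in absolute value by $B$. Here $B=N$ for $Z$, and $B=4$ for $\partial_lZ$.

Expand $(\sum_i\xi_i)^{2N}$. A product in which some index occurs exactly once has mean zero. Every other product has at most $N$ distinct indices. There are at most $n^NN^{2N}$ of those, since each arises by listing $N$ indices and assigning one of them to each factor. Hence $\E h(t)^{2N}\le(BN)^{2N}n^{-N}$, and by Jensen's inequality and Fubini's theorem
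\[
\E\|h\|_{2N}\le\Bigl(\int_K\E h(t)^{2N}\dd t\Bigr)^{1/(2N)}\le\frac{BN}{\sqrt n}.
\]
Now \eqref{eq:morrey} yields $\E\sup_K|Z|\le(N^2+2N\cdot4N)/\sqrt n$. Take expectations in \eqref{eq:reduce} and let $\tau\to0$.
\end{proof}

\paragraph{PROOF OF THEOREM \ref{thm:value}}
(i) The number $f^{1/2}$ is the Euclidean norm of a vector whose first $m$ entries are $W_2(G_j,P^j)$ and whose last entry does not involve the $P^j$. The triangle inequalities for this norm and for $W_2$ give
\begin{equation}
\bigl|L_{\vec n}^{1/2}-L_0^{1/2}\bigr|\le\sup_\Xcal\bigl|f_{\vec n}^{1/2}-f^{1/2}\bigr|\le\eta_{\vec n}:=\sum_{j=1}^mW_2(P^j_{n_j},P^j). \label{eq:compare}
\end{equation}
It remains to check that $\eta_{\vec n}\to0$ almost surely. We use the standard device of passing through a quantizer (cf.\ \citealp{CR}). Fix a group and drop the index $j$. Given $\epsilon>0$, choose a Borel map $T:\Theta\to\R^d$ with finitely many values and $\int\|x-Tx\|^2\dd P\le\epsilon^2$, as simple functions are dense in $L^2(P)$. Then
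\[
W_2(P_n,P)\le\Bigl(\int\|x-Tx\|^2\dd P_n\Bigr)^{1/2}+W_2(T\#P_n,T\#P)+\epsilon.
\]
Leaving the common mass in place shows that
\[
W_2^2(T\#P_n,T\#P)\le\operatorname{diam}(T(\Theta))^2\sum_{y\in T(\Theta)}|P_n(T=y)-P(T=y)|.
\]
By the strong law of large numbers, $\limsup_nW_2(P_n,P)\le2\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence.

(ii) The global term cancels in $f_{\vec n}-f$, so
\[
\bigl|L_{\vec n}^{1/2}-L_0^{1/2}\bigr|^2\le|L_{\vec n}-L_0|\le\sum_{j=1}^m\ \sup_{G\in\Ocal_{k_j}(\Theta)}\bigl|W_2^2(G,P^j_{n_j})-W_2^2(G,P^j)\bigr|.
\]
Apply Lemma~\ref{lem:uniform} to each term. The $O_P$ statement follows from Markov's inequality. \qed

\paragraph{PROOF OF THEOREM \ref{thm:clusters}}
This is the classical compactness argument, as in \citet{Pollard81} and \citet{Huynh}, carried out on $\overline\Xcal$. Since $\overline\Theta$ is compact, so is $\overline\Xcal$. The function $f$ is continuous on it, by the triangle inequality and the bound
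\[
W_2^2\Bigl(\frac1m\sum_j\delta_{G_j},\frac1m\sum_j\delta_{G'_j}\Bigr)\le\frac1m\sum_jW_2^2(G_j,G_j').
\]
As $\Xcal$ is dense in $\overline\Xcal$, the minimum of $f$ on $\overline\Xcal$ is $L_0$. Hence $\Fcal^*\ne\emptyset$ and $\Fcal^*\cap\Xcal=\Fcal$. Two applications of \eqref{eq:compare} give
\[
f(\widehat{\vec G}^{\vec n},\widehat\Hcal^{\vec n})^{1/2}\le L_{\vec n}^{1/2}+\eta_{\vec n}\le L_0^{1/2}+2\eta_{\vec n}.
\]
Work on the almost sure event that $\eta_{\vec n}\to0$. Along any sequence $\vec n\to\infty$, the estimators have a subsequence that converges in $\overline\Xcal$. By the last display, its limit lies in $\Fcal^*$. Therefore $d(\widehat{\vec G}^{\vec n},\widehat\Hcal^{\vec n},\Fcal^*)\to0$. \qed

\end{document}
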